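\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{exemple}{\sc Example}[section]
\def\R{\mathbb{R}}
\def\P{\mathrm P}
\def\E{\mathrm E}
\def\1{{\bf 1}}
\def\eps{\varepsilon}
\title{\bf The critical number of regressors for the non-parametric detection of outliers among quantile regression residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The outlier detector of Bardet and Dimby is calibrated on independent data, but is intended for the residuals of a quantile regression. We find the order of the largest number $p$ of regressors for which this use is valid on every design. Below this order the detector keeps its asymptotic null distribution. Above it there are designs on which it rejects uncontaminated data with probability tending to one. For $n$ Gaussian errors the critical order is $\log n/\log\log n$ for median regression and $\sqrt{\log n}$ for any other quantile, whereas least squares tolerates $n^{1-\eta}$ regressors for every $\eta>0$. The cause is that the fit can create outliers of its own. We show that their worst-case size is exactly of order $\sqrt{p\log p}$ for median regression with symmetric errors, and of order $p$ in all other cases.
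\end{abstract}

\section{Introduction}
Let $Y_i=x_i^\top\beta+\eps_i$, $i=1,\cdots,n$, be a linear model with $p$ deterministic regressors and i.i.d. errors, and let $(r_1,\cdots,r_n)$ be the residuals of a quantile regression (Koenker and Bassett, 1978). To decide whether some observations are outliers, Bardet and Dimby (2015) compare the largest weighted log-ratio of consecutive upper order statistics with the median of these log-ratios. Their theory is for an i.i.d. sample. Their motivation is the detection of oversized residuals, and in their study of used cars they treat quantile regression residuals as independent. We ask when this step is legitimate: \emph{how many regressors may be fitted before the detector loses its level, if nothing is assumed on the design?}
\begin{rem}
As suggested in Remark 1 of Bardet and Dimby (2015), the detector is applied to the $|r_i|$. The data are never contaminated here, so every rejection is a false alarm.
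\end{rem}
Related detectors have been built from trimmed Hill statistics by Bhattacharya {\it et al.} (2019) and Bhattacharya and Beirlant (2019), again with an i.i.d. null hypothesis. Extreme value methods are usually transferred to residuals by requiring all of them to be uniformly close to the errors (see for instance Girard {\it et al.}, 2021), which cannot be guaranteed for an arbitrary design. Johansen and Nielsen (2016) studied the false detections of procedures based on least squares, with $p$ fixed.

Robust regression with a growing number of parameters goes back to Huber (1973); see Mammen (1996) for the empirical process of the residuals, and El Karoui {\it et al.} (2013) and Lei {\it et al.} (2018) for $p$ proportional to $n$. These results need regularity conditions on the design. Madrid Padilla and Chatterjee (2022) avoid such conditions, but they bound an average loss, and the detector depends on a few extreme residuals. The closest observation we know is due to Huber (1981, Section 7.5): under asymmetric errors, the small biases of many location estimates can add up in a single fitted value.

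We show that Huber's mechanism is the worst that can happen under asymmetry, where it gives a spurious residual of order $p$. For median regression with symmetric errors there is no bias, and one might expect the order $\sqrt p$ of a sum of $p$ errors. The true order is $\sqrt{p\log p}$. It is reached by a design in which the signs of about $\log p$ sums of errors select one observation, whose residual is then comparable to the sum of their absolute values. From these bounds we obtain the critical number of regressors, for error tails ranging from Gaussian to Student. To our knowledge neither the two worst-case orders nor the critical number had been determined.

Section \ref{Main} gives the bounds on the fit. Section \ref{stat} applies them to the detector, and Section \ref{proofs} collects the proofs.

\section{Definitions and first probabilistic results}\label{Main}
Fix $\theta\in(0,1)$ and denote by $F$ the distribution function of the errors. We always assume:
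\begin{itemize}
\item[(E)] $F$ has a continuous positive density on $\R$ and a finite variance, and $F(0)=\theta$.
\end{itemize}
A \emph{design} is a deterministic $n\times p$ matrix of rank $p$, with rows $x_i^\top$. It \emph{has an intercept} if its column space $\mathcal V$ contains $(1,\cdots,1)$. Its leverages $h_i$ are the diagonal entries of the orthogonal projection on $\mathcal V$, so that $\sum_ih_i=p$. Let $\widehat\beta$ minimize
$$
b\mapsto\sum_{i=1}^n\ell_\theta(Y_i-x_i^\top b),\qquad \ell_\theta(x)=x\,(\theta-\1_{x<0}).
$$
If there are several minimizers we take the first one in lexicographic order. Define
$$
\delta_i=x_i^\top(\widehat\beta-\beta),\qquad r_i=\eps_i-\delta_i,\qquad H(x)=\min(x^2,|x|).
$$
The positive constants $c$ and $C$ may change from line to line. They depend on $\theta$ and $F$, but never on $n$, $p$ or the design.
\begin{prop}\label{prop1}
For every design and every Borel function $g\geq0$,
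\begin{equation}\label{mean}
\E\sum_{i=1}^nH(\delta_i)\leq Cp\qquad\mbox{and}\qquad
\E\sum_{i=1}^n\min(1,\delta_i^2)\,g(\eps_i)\leq Cp\,\E g(\eps_1).
\end{equation}
\end{prop}
The first inequality is of the same type as the risk bounds of Madrid Padilla and Chatterjee (2022), who use the same loss $H$. The second one will show that the fit hardly moves the large errors. It remains to count the large residuals that come from ordinary errors.

We speak of the \emph{symmetric case} when $\theta=1/2$ and $\eps_1$ has the same distribution as $-\eps_1$, and of the \emph{asymmetric case} otherwise. Define
$$
\big(\rho(p),\chi\big)=\left\{\begin{array}{ll}
\big(\sqrt{p\log(2p)},\,2\big)&\mbox{in the symmetric case,}\\
(p,\,1)&\mbox{in the asymmetric case.}\end{array}\right.
$$
\begin{theorem}\label{upper}
For every $\eta>0$ there is $K=K(\eta,\theta,F)$ such that, for every design with $p$ columns, with probability at least $1-\eta$,
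\begin{equation}\label{count}
\#\{i:\ |\delta_i|\geq x\}\leq K\Big(\frac{\rho(p)}{x}\Big)^{\chi}\qquad\mbox{for all }x\geq1.
\end{equation}
\end{theorem}
\begin{theorem}\label{lower}
For every large $p$ there is a design with an intercept, at most $p$ columns and at most $Cp$ rows, having the following property. With probability at least $1-C/\log^2p$, for every choice of the minimizer, one residual satisfies $|r_i|\geq c\,\rho(p)$ and all the others satisfy $|r_i|\leq C\rho(p)/\log p$.
\end{theorem}
The largest of $Cp$ absolute errors is $o_\P(\sqrt p)$. Hence $\rho(p)$ is the exact worst-case order of $\max_i|\delta_i|$, for each error distribution satisfying (E).
\begin{rem}
For least squares with centered errors, $\E\sum_i\delta_i^2=p\,\E\eps_1^2$ on every design. By Theorem \ref{lower}, the rate $\sqrt p$ fails for median regression, even in the maximum norm and with Gaussian errors.
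\end{rem}

\section{The outlier detector applied to residuals}\label{stat}
For $v\in\R^n$, let $X_{(1)}\leq\cdots\leq X_{(n)}$ be the ordered $|v_i|$ and $\tau_j=X_{(j+1)}/X_{(j)}$. The detector of Bardet and Dimby (2015) is
$$
\widehat D_J(v)=\frac{\log2}{\widehat L_J}\,\max_{j=1,\cdots,J}j\log\tau_{n-j},\qquad
\widehat L_J=\mbox{median}\big\{(j\log\tau_{n-j})_{1\leq j\leq J}\big\}.
$$
We set it to $0$ when it is undefined. The test of level $\alpha$ rejects when $\widehat D_J$ exceeds $-\log(1-(1-\alpha)^{1/J})=\log J+O(1)$.

Put $G(x)=\P(|\eps_1|>x)$ and $\phi(s)=\log G^{-1}(e^{-s})$. Our condition on the tail is:
\begin{itemize}
\item[(T)] There is $a<1/2$ such that, for large $s$, $\phi$ is ${\cal C}^2$, $\ c/s\leq\phi'(s)\leq a$ and $|\phi''(s)|\leq C\phi'(s)/s$.
\end{itemize}
Let $b_n=G^{-1}(1/n)$, the typical size of the largest error, and $\gamma_n=\phi'(\log n)$. Given a sequence $(J_n)$, define
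\begin{equation}\label{crit}
k_n=1+\gamma_n\log J_n,\qquad
p_n^*=\left\{\begin{array}{ll}k_n\,b_n^2/\log b_n&\mbox{in the symmetric case,}\\
k_n\,b_n&\mbox{in the asymmetric case.}\end{array}\right.
\end{equation}
Here is our main result.
\begin{theorem}\label{theo}
Assume (E) and (T), and let $J_n\to\infty$ with $J_n\leq\log n$.
\begin{enumerate}
\item[(i)] If $p_n/p_n^*\to0$, then for every sequence of designs with at most $p_n$ columns, $\widehat D_{J_n}(r)-\widehat D_{J_n}(\eps)\to0$ in probability and
\begin{equation}\label{kolm}
\sup_{x\geq0}\Big|\P\big(\widehat D_{J_n}(r)\leq x\big)-(1-e^{-x})^{J_n}\Big|\longrightarrow0.
\end{equation}
Thus the probability of a false alarm tends to $\alpha$, uniformly over the designs.
\item[(ii)] If $p_n/p_n^*\to\infty$, there are designs with an intercept and at most $p_n$ columns for which $\widehat D_{J_n}(r)/\log J_n\to\infty$ in probability. Thus the probability of a false alarm tends to $1$.
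\end{enumerate}
\end{theorem}
The meaning of \eqref{crit} is that about $k_n$ spurious residuals, each a large multiple of $b_n$, are needed to trigger the detector, and that $p_n^*/k_n$ regressors are needed to create each of them.
\begin{exemple}
With $q(x)=-xG'(x)/G(x)$ and $x=G^{-1}(e^{-s})$, we have $\phi'(s)=1/q(x)$ and $\phi''(s)/\phi'(s)=-xq'(x)/q(x)^2$. Hence (T) holds for tails of Gaussian, Gamma, Weibull or log-normal form, and for Student tails with $\nu>2$ degrees of freedom. The table gives orders of magnitude. In its last column the errors are translated so that $F(0)=\theta$.
\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
Errors&$b_n$&$k_n$&$p_n^*$ for $\theta=1/2$&$p_n^*$ for $\theta\neq1/2$\\ \hline\hline
Gaussian&$(\log n)^{1/2}$&$1$&$\log n/\log\log n$&$(\log n)^{1/2}$\\
Laplace, logistic&$\log n$&$1$&$\log^2n/\log\log n$&$\log n$\\
Student $t(\nu)$&$n^{1/\nu}$&$\log J_n$&$n^{2/\nu}\log J_n/\log n$&$n^{1/\nu}\log J_n$\\ \hline
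\end{tabular}
\end{center}
\end{exemple}
Since $p_n^*\to\infty$, a fixed number of regressors is always allowed, whatever their values and even when $\widehat\beta$ is not consistent. Many more are allowed if the leverages are small, or if Gaussian data are fitted by least squares:
\begin{prop}\label{prop2}
Keep the assumptions of Theorem \ref{theo} and let $p_n\leq n^{1-\eta}$ for some $\eta>0$. The conclusions of (i) hold for the quantile regression residuals of designs such that $p_n\max_ih_i=o\big(G^{-1}(J_n/n)\big)$. For ${\cal N}(0,1)$ errors they hold for the least squares residuals of all designs.
\end{prop}
\begin{rem}
Theorem 3.1 of Bardet and Dimby (2015) states that, for an i.i.d. sample, the ratio of the two terms in \eqref{kolm} tends to $1$ for fixed $x$. This cannot hold for $0<x<\log 2$, because a maximum is at least a median. The form \eqref{kolm} is the one needed to calibrate the test, and our proof does not use their theorem.
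\end{rem}
\begin{rem}
The results are asymptotic, and the designs in (ii) are built to be unfavourable. We do not treat the boundary case where $p_n$ is of order $p_n^*$, nor errors of infinite variance.
\end{rem}

\section{Proofs}\label{proofs}
By equivariance we take $\beta=0$. We shall use twice the following \emph{invariance} property (Koenker and Bassett, 1978): if $r_i\neq0$, then $\widehat\beta$ is unchanged when $\eps_i$ is moved to any value strictly on the same side of $\delta_i$. Indeed the criterion changes by a constant near $\widehat\beta$, and by convexity, being the lexicographically first minimizer is a local property.

\begin{proof}[Proof of Proposition \ref{prop1}]
Fix all the errors but $\eps_i$, and denote by $\E_i$ the expectation over $\eps_i$. Suppose that $\delta_i<\eps_i$ for some value of $\eps_i$, and call $B$ the corresponding $\delta_i$. By invariance $\delta_i=B$ for all $\eps_i>B$, so $B$ does not depend on the value chosen. The other side is similar. Therefore $\delta_i$ is the projection of $\eps_i$ on a closed interval $[A,B]$, possibly unbounded, which depends only on the other errors.

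Let $m_i$ be the projection of $0$ on $[A,B]$, and $\pi_i=F(B)-F(A)=\E_i\1_{r_i=0}$. If $p+1$ given residuals vanish, the corresponding errors lie in a proper subspace of $\R^{p+1}$. So almost surely at most $p$ residuals vanish, and
\begin{equation}\label{df}
\textstyle\sum_i\E\pi_i\leq p.
\end{equation}
The function $t\mapsto\sum_i\ell_\theta(\eps_i-t\delta_i)$ is minimal at $t=1$, so its left derivative there is not positive. This gives $\sum_iU_i\leq0$, where
$$
U_i=(1-\theta)\delta_i\1_{r_i<0}-\theta\delta_i\1_{r_i>0}-|\delta_i|\1_{r_i=0}.
$$
These variables are integrable, since $\sum_i\ell_\theta(r_i)\leq\sum_i\ell_\theta(\eps_i)$. Checking the three cases, we find
$$
U_i\geq m_i(\1_{\eps_i\leq m_i}-\theta)-|\delta_i-m_i|-2|m_i|\1_{r_i=0}.
$$
By (E) there is $c_1>0$ with $m(F(m)-\theta)\geq2c_1H(m)$ for all $m$. Hence $\E_iU_i\geq2c_1H(m_i)-R_i$, with $R_i=\E_i|\delta_i-m_i|+2|m_i|\pi_i$. We claim that
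\begin{equation}\label{claim}
R_i\leq c_1H(m_i)+C\pi_i.
\end{equation}
We have $|\delta_i-m_i|\leq\min(|\eps_i|,B-A)$ and $|m_i|\pi_i\leq\E|\eps_1|$. So $R_i\leq3\E|\eps_1|$, which proves \eqref{claim} when $|m_i|$ exceeds a large constant $M\geq1$. When $|m_i|\leq M$, the positivity of the density gives $\pi_i\geq c\min(1,B-A)$, and \eqref{claim} follows again.

Thus $\E_iU_i\geq c_1H(m_i)-C\pi_i$. Summing and using \eqref{df}, we obtain $\sum_i\E(H(m_i)+\pi_i)\leq Cp$. As $H$ is $2$-Lipschitz, $\E_iH(\delta_i)\leq H(m_i)+2R_i$, and the first inequality follows. For the second one, note that
$$
\min(1,\delta_i^2)\leq C\big(H(m_i)+\pi_i\big).
$$
This is clear if $|m_i|\geq1$, and otherwise the left side is at most $2m_i^2+2\min(1,B-A)$. The right side is independent of $\eps_i$, which ends the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Put $\Sigma=\sum_iH(\delta_i)$. For $x\geq1$ the count in \eqref{count} is at most $\Sigma/x$, which settles the asymmetric case. Being an integer, it is also at most $\Sigma^2/x^2$, which settles the symmetric case for bounded $p$. So we consider the symmetric case with $p$ large.

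Write $\eps_i=\sigma_ie_i$ with $e_i=|\eps_i|$. Given $e=(e_i)$, the vector $\sigma$ is uniform on $\{-1,1\}^n$. If $T_i$ denotes the projection on $[-e_i,e_i]$, then
$$
\Psi(\sigma,v):=\sum_i\big(|\eps_i|-|\eps_i-v_i|\big)=\sum_i\big(\sigma_iT_i(v_i)-(|v_i|-e_i)_+\big).
$$
This function is concave in $v$ and affine in $\sigma$, and $\Psi(-\sigma,v)=\Psi(\sigma,-v)$. Let
$$
Z(\sigma)=\max_{v\in\mathcal V}\Psi(\sigma,v)=\Psi(\sigma,\delta),\qquad V=\sum_iT_i(\delta_i)^2\leq\sum_i\min(1,\delta_i^2)(1+\eps_i^2).
$$
By \eqref{mean}, $\E V\leq Cp$. Changing the sign of $\sigma_i$ decreases $Z$ by at most $2|T_i(\delta_i)|$. The Efron--Stein inequality (Boucheron {\it et al.}, 2013, Chapter 3) then gives $\mbox{Var}(Z\,|\,e)\leq2\E(V\,|\,e)$. So if $z$ is a median of $Z$ given $e$,
\begin{equation}\label{var}
\E(Z-z)^2\leq Cp.
\end{equation}

Let $I_0=\{i:h_i\geq p^{-4}\}$, which has at most $p^5$ elements. We have $\|\delta\|_2\leq\sqrt\Sigma+\Sigma$ and $|\delta_i|\leq\sqrt{h_i}\,\|\delta\|_2$. Hence, with probability at least $1-C/p$,
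\begin{equation}\label{loc}
\max_i|\delta_i|\leq p^2\qquad\mbox{and}\qquad|\delta_i|<1\ \mbox{ for }i\notin I_0.
\end{equation}

For a set $I\subset I_0$ of size $k\geq1$, signs $y\in\{-1,1\}^I$ and an integer $1\leq x\leq p^2$, define
$$
{\cal C}=\{v\in\mathcal V:\ y_iv_i\geq x\mbox{ for }i\in I\},\qquad W(\sigma)=\sup_{v\in\cal C}\Psi(\sigma,v),\qquad\Lambda=\sum_{i\in I}(x-e_i)_+ .
$$
Take $v\in\cal C$ and $v'\in-\cal C$. If $i\in I$ and $e_i<x$, then $\eps_i$ lies between $v_i$ and $v'_i$, at distance at least $x-e_i$ from both. Consequently
$$
\Psi\big(\sigma,\tfrac12(v+v')\big)\geq\tfrac12\Psi(\sigma,v)+\tfrac12\Psi(\sigma,v')+\Lambda,
$$
so that $W(\sigma)+W(-\sigma)\leq2Z(\sigma)-2\Lambda$. Let ${\cal A}=\{\sigma:W(\sigma)\leq z-\Lambda\}$. Whenever $Z(\sigma)\leq z$, one of $\sigma$ and $-\sigma$ belongs to $\cal A$. Hence $\P({\cal A}\,|\,e)\geq1/4$.

We now use the convex hull inequality of Talagrand (1995, Theorem 4.1.1): if $\sigma$ is uniform on $\{-1,1\}^n$ and $d_{\cal A}(\sigma)$ is its Euclidean distance to the convex hull of $\cal A$, then $\P(d_{\cal A}(\sigma)>t)\leq e^{-t^2/16}/\P({\cal A})$. There are at most $(2p^5)^kp^2\leq p^{8k}$ triples $(I,y,x)$ with $|I|=k$. So, outside an event of probability at most $4\sum_{k\geq1}p^{-k}\leq8/p$, all triples satisfy
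\begin{equation}\label{tal}
d_{\cal A}(\sigma)\leq12\sqrt{k\log p}.
\end{equation}

Assume \eqref{loc} and \eqref{tal}. Let $x\geq1$ be an integer such that $I=\{i:|\delta_i|\geq x\}$ has $k\geq1$ elements, and let $y$ be the signs of $\delta$ on $I$. Then $\delta\in\cal C$. With $\delta$ held fixed, the affine function $\Psi(\cdot,\delta)$ is at most $z-\Lambda$ on $\cal A$, hence on its convex hull, and it is $\sqrt V$-Lipschitz. Therefore $Z\leq z-\Lambda+12\sqrt{Vk\log p}$. On the other hand $\Lambda=kx-\sum_{i\in I}\min(x,e_i)\geq kx-\sqrt{kV}$. We deduce
$$
x\sqrt k\leq|Z-z|+\sqrt V+12\sqrt{V\log p}.
$$
The right side does not depend on $x$, and its expectation is at most $C\sqrt{p\log p}$ by \eqref{var}. Markov's inequality gives \eqref{count} for integer $x$, and then for all $x\geq1$ since $\lfloor x\rfloor\geq x/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
We describe a row of the design by its fitted value, which is a linear form in the parameters.

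\medskip\noindent{\it Asymmetric case.} The construction adapts the example of Huber (1981). Let $l$ be an integer such that $c_l=\mbox{dist}(l\theta,\mathbb Z)>0$. The function $\mu\mapsto\sum_{j\leq l}\ell_\theta(\eps_j-\mu)$ has a unique minimizer $Q_l$, and it exceeds its minimum by at least $c_l|\mu-Q_l|$.

There is such an $l$ with $\E Q_l\neq\E Q_1$. If $\theta\neq1/2$, take $l=2$: then $Q_2$ is the minimum or the maximum of two errors. If $\theta=1/2$ and $\E Q_{2j+1}=\E Q_1$ for all $j\geq 0$, then
$$
\int_0^{1/2}\big(F^{-1}(t)+F^{-1}(1-t)-2\E Q_1\big)\,\big(t(1-t)\big)^j\,dt=0\qquad\mbox{for all }j\geq0.
$$
By Weierstrass' theorem the first factor vanishes. Taking $t=1/2$ gives $\E Q_1=0$, so the errors are symmetric, which is excluded.

Let $N=\lfloor p/2\rfloor$ and $c'=\frac12\min(c_1,c_l)$. The parameters are $\mu_j$ and $\mu'_j$, $j\leq N$. For each $j$ take $l$ rows $\mu_j$ and one row $\mu_j'$. Add one last row $\sum_j\big(c'\mu_j+(N^{-1}-c')\mu'_j\big)$. Setting all parameters to $1$ shows that there is an intercept. For large $N$ the coefficients of the last row are at most $c'$ in modulus, and $\ell_\theta$ is $1$-Lipschitz. Hence the unique minimizer fits each group by its own quantile. The last residual has expectation $-c'N(\E Q_l-\E Q_1)$ and variance $O(N)$. The others are at most $2\max_i|\eps_i|$ in modulus. Chebyshev's inequality concludes.

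\medskip\noindent{\it Symmetric case: the design.} Set
$$
d=4\lfloor(\log_2p)/40\rfloor,\qquad N=2\lfloor p/(4d)\rfloor,\qquad M=d^2,\qquad\eta=d^{-4},\qquad\zeta=d^{-6}.
$$
Then $4^d\leq p^{1/5}$, and $d\sqrt N$ is of order $\rho(p)$. Let ${\cal Y}=\{y\in\{-1,1\}^d:y_1=1\}$. Let $\cal U$ be the set of vectors $u\in\R^d$ with sum $1$ which have $d/4$ coordinates equal to $\eta$ and all the others equal to each other. Their coordinates lie in $[\eta,4/(3d)]$, and $\|u-u'\|_1\leq2/3$ for $u,u'\in\cal U$.

The parameters are $\mu_0$, the $\mu_{k,l}$ for $k\leq d$ and $l\leq N$, and the $z_{y,u}$ for $y\in\cal Y$ and $u\in\cal U$. There are at most $p$ of them. Define
$$
t_y=\sum_uz_{y,u},\qquad a_k=\frac12\sum_l(-1)^l\mu_{k,l}-2\sum_{y,u}z_{y,u}\,y_ku_k.
$$
The rows are the following:
\begin{enumerate}
\item[(a)] one row $\mu_{k,l}$ for each $(k,l)$, whose error is denoted $\eps_{k,l}$;
\item[(b)] one row $\mu_0+(1-\zeta)t_y$ for each $y$;
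\item[(c)] $M$ rows $\mu_0+z_{y,u}/M$ for each $(y,u)$, and $M$ rows $\mu_0+a_k/M$ for each $k$;
\item[(d)] $2m$ rows $\mu_0$, where $m\leq p^{1/4}$ is the number of rows in (b) and (c).
\end{enumerate}
The matrix has full column rank and at most $p$ rows. As $N$ is even, the choice $\mu_0=\mu_{k,l}=1$, $z=0$ shows that there is an intercept.

\medskip\noindent{\it A likely event.} Let $g_k=\frac12\sum_l(-1)^l\eps_{k,l}$, and let $R$ be the sum of the absolute errors of the rows (b), (c) and (d). The Kolmogorov--Rogozin inequality (Petrov, 1995, Chapter 2) gives $\P(|g_k|\leq x)\leq C(1+x)/\sqrt N$. Together with the inequalities of Markov, Chebyshev and Hoeffding, it shows that for a small constant $c_0\in(0,1)$, with probability at least $1-C/d^2$,
$$
R\leq p^{1/3},\qquad\|g\|_1\leq d^{3/2}\sqrt N,\qquad\min_k|g_k|\geq\frac{\sqrt N}{d^3},\qquad\#\{k:|g_k|\geq c_0\sqrt N\}\geq\frac{3d}4.
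$$
We work on this event. With $T=c_0d\sqrt N/4$, there is $u^*\in\cal U$ such that $2Tu_k^*\leq|g_k|$ for all $k$. Let $s_k$ be the sign of $g_k$ and $y^*=s_1s\in\cal Y$. The large residual will be that of the row (b) indexed by $y^*$.

\medskip\noindent{\it Two bounds on the criterion.} Let $\Phi$ be the sum of absolute deviations obtained when the errors of the rows (b), (c) and (d) are replaced by $0$. It differs from the true sum by at most $R$. Choose $\mu_0=0$, $\mu_{k,l}=\eps_{k,l}$, $z_{y^*,u^*}=s_1T$ and the other $z_{y,u}$ equal to $0$. This gives
$$
\Phi=(1-\zeta)T+T+(\|g\|_1-2T)=\|g\|_1-\zeta T.
$$
Since $4R\leq\zeta T$ for large $p$, every minimizer of the true criterion satisfies
\begin{equation}\label{up}
\Phi\leq\|g\|_1-\zeta T/2.
\end{equation}
In the other direction, put $P=\sum_{k,l}|\eps_{k,l}-\mu_{k,l}|$. For all values of the parameters, the triangle inequality gives
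\begin{equation}\label{low1}
\Phi\geq P+m|\mu_0|+(1-\zeta)\sum_y|t_y|+\sum_{y,u}|z_{y,u}|+\sum_k|a_k|.
\end{equation}
Let $c_{y,u}=2\sum_ks_ky_ku_k$. For fixed $y$ these numbers differ by at most $4/3$, so the interval $[\max_uc_{y,u}-1,\ \min_uc_{y,u}+1]$ is not empty. Let $\lambda_y$ be its point closest to $0$. Then $|c_{y,u}-\lambda_y|\leq1$ for all $u$, and $|\lambda_{y^*}|=1$. If $y\neq y^*$, the products $s_ky_k$ take both signs, so that $|c_{y,u}|\leq2-4\eta$ and $|\lambda_y|\leq1-4\eta$. Now
$$
\sum_k|a_k|\geq\sum_ks_ka_k\geq\|g\|_1-\frac P2-\sum_{y,u}|z_{y,u}|-\sum_y|\lambda_y|\,|t_y|.
$$
Inserting this in \eqref{low1}, we obtain
\begin{equation}\label{low2}
\Phi\geq\|g\|_1+\frac P2+m|\mu_0|+3\eta\sum_{y\neq y^*}|t_y|-\zeta|t_{y^*}|.
\end{equation}

\medskip\noindent{\it Conclusion.} At a minimizer, \eqref{up} and \eqref{low2} force $|t_{y^*}|\geq T/2$. By \eqref{up} and \eqref{low1}, all the $|z_{y,u}|$, $|a_k|$ and $|t_y|$ are at most $2\|g\|_1$. Returning to \eqref{low2},
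$$
\frac P2+m|\mu_0|+3\eta\sum_{y\neq y^*}|t_y|\leq2\zeta\|g\|_1 .
$$
As $\zeta/\eta=1/M=d^{-2}$, every residual except that of the row (b) indexed by $y^*$ is at most $C\|g\|_1/d^2+R\leq C\sqrt N$ in modulus. The remaining one is at least $(1-\zeta)T/2-C\sqrt N\geq c\,d\sqrt N$ in modulus.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo}]
Write $J=J_n$, $\gamma=\gamma_n$ and $L=\log n$. The abbreviation ``w.h.p.'' means with probability tending to $1$. By (T), for large $n$,
$$
b_n\leq Cn^a,\qquad c/L\leq\gamma\leq a,\qquad k_n\leq\log J\leq\log L\leq C\log b_n.
$$
Fix $\lambda$ and $\kappa$ with $2a<\lambda<\kappa<1$. In Steps 1 and 2 the designs are arbitrary, with $p\leq\omega_np_n^*$ columns and $\omega_n\leq3\log J$. Then $\log(2p)\leq C\log b_n$, and hence
\begin{equation}\label{rho}
\rho(p)^\chi\leq C\omega_nk_nb_n^\chi.
\end{equation}

\medskip\noindent{\it Step 1: the two kinds of large residuals.} Let $S_1>\cdots>S_n$ be the ordered values of $-\log G(|\eps_i|)$. By R\'enyi's representation, $S_j=\sum_{i=j}^nE_i/i$ with independent standard exponential variables $E_i$. Kolmogorov's inequality gives
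\begin{equation}\label{S}
\max_{j\leq J+1}|S_j-L+\log j|=O_\P(1),\qquad\max_{J^\kappa<j\leq J+1}|S_j-L+\log j|=o_\P(1).
\end{equation}
Put $E^*=\max_{j\leq J}E_j=\log J+O_\P(1)$.

Let $w=e^{\phi(\lambda L)}$ and ${\cal T}=\{i:|\eps_i|>w\}$. We have $pG(w)=pn^{-\lambda}\leq n^{-3c}$ for some $c>0$. So by \eqref{mean}, w.h.p.
\begin{equation}\label{close}
\max_{i\in\cal T}|\delta_i|\leq n^{-c}.
\end{equation}
The values $|r_i|$, $i\in\cal T$, are called \emph{regular}. The \emph{position} of a number $x>0$ is $\gamma^{-1}\log(x/b_n)$. Let $\xi_1\geq\xi_2\geq\cdots$ be the positions of the regular values, and call $[\xi_{j+1},\xi_j]$ the $j$-th regular gap. By \eqref{close}, $\xi_j=(\phi(S_j)-\phi(L))/\gamma+O(Ln^{-c})$ for $j\leq J+1$. By (T), $\phi'(s)/\gamma=1+O(\log L/L)$ for $|s-L|\leq2\log L$. Hence w.h.p., uniformly in $j\leq J+1$ and $j\leq J$ respectively,
\begin{equation}\label{reg}
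\xi_j=S_j-L+o(1),\qquad j(\xi_j-\xi_{j+1})=E_j+o(1/\log J).
\end{equation}

Let $u=e^{\phi(L-\log J-1)}$, whose position is $-\log J-1+o(1)$. An \emph{intruder} is a value $|r_i|>u$ with $i\notin\cal T$. By \eqref{S} and \eqref{reg}, w.h.p. each of the $J+1$ largest $|r_i|$ is regular or is an intruder. Since $\phi'(s)\geq c/s$, we have $\log(u/w)\geq c$, so every intruder satisfies
\begin{equation}\label{intr}
|\delta_i|\geq|r_i|-w\geq c|r_i|\geq cu.
\end{equation}
Let $N(\xi)$ be the number of intruders with position at least $\xi$. Theorem \ref{upper} and \eqref{rho} give
\begin{equation}\label{N}
N(\xi)\leq\Omega\,k_n\,e^{-\chi\gamma\xi}\quad\mbox{for all }\xi,\qquad\mbox{with }\Omega=O_\P(\omega_n).
\end{equation}
As $\chi\gamma\leq2a$, there are w.h.p. at most $J^\lambda$ intruders. By \eqref{S}, the numbers $N_j=N(\xi_{j+1})$ satisfy
\begin{equation}\label{Nj}
\max_{j\leq J}j^{-2a}N_j=O_\P(\omega_nk_n).
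\end{equation}

\medskip\noindent{\it Step 2: the median.} The ratios $\tau$ are now those of the residuals. The term $\gamma^{-1}l\log\tau_{n-l}$ is the length of the $l$-th gap between the positions of the $|r_i|$, multiplied by its rank $l$. Suppose that $J^\kappa<j\leq J-J^\lambda$ and that the $j$-th regular gap contains no intruder. It is then a gap of rank $j+N_j\leq J$, and since $N_j/j\leq J^{\lambda-\kappa}$ its term is
\begin{equation}\label{match}
(j+N_j)(\xi_j-\xi_{j+1})=E_j+o(1/\log J).
\end{equation}
This accounts for all but $O(J^\kappa)$ of the $J$ terms. Up to $o(1/\log J)$, their median therefore lies between the empirical quantiles of $(E_1,\cdots,E_J)$ of orders $\frac12\pm CJ^{\kappa-1}$. These quantiles equal $\log2+O_\P(J^{\kappa-1}+J^{-1/2})$. Thus
\begin{equation}\label{med}
\widehat L_J/\gamma=\log2+o_\P(1/\log J).
\end{equation}

\medskip\noindent{\it Step 3: upper bound for the maximum.} In Steps 3 and 4 we assume $\omega_n\to0$. A gap of positive length and rank at most $J$ lies either in the $j$-th regular gap for some $j\leq J$, or above $\xi_1$.

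In the first case its term is at most $(1+N_j/j)(E_j+o(1))$. For $j>J^\kappa$ this is at most $E^*+o(1)$. For $j\leq J^\kappa$, by \eqref{Nj} it is at most
$$
1+\max_{j\leq J^\kappa}E_j+O_\P(\omega_nk_n)\max_{j\leq J}j^{2a-1}(E_j+1)=\kappa\log J+o_\P(\log J),
$$
because $2a<1$.

In the second case let $\xi$ be the upper end of the gap. Its term is
$$
N(\xi)(\xi-\xi_1)\leq N(\xi)\,\xi_++N_1|\xi_1|,
$$
and $N_1|\xi_1|=o_\P(\log J)$. If $\xi>0$, then $1\leq N(\xi)\leq\Omega k_n$. As $\Omega<1/2$ w.h.p., this implies $k_n>2$ and hence $k_n\leq2\gamma\log J$. Then \eqref{N} gives $N(\xi)\xi\leq\Omega k_n/\gamma\leq2\Omega\log J$. Altogether,
\begin{equation}\label{max}
\max_{l\leq J}\gamma^{-1}l\log\tau_{n-l}\leq E^*+o_\P(1).
\end{equation}

\medskip\noindent{\it Step 4: lower bound for the maximum.} The index $j^*$ with $E_{j^*}=E^*$ is uniform on $\{1,\cdots,J\}$, so w.h.p. $J^\kappa<j^*\leq J-J^\lambda$. By \eqref{match}, equality in \eqref{max} will follow if w.h.p. the $j^*$-th regular gap contains no intruder.

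Let $\Gamma_j=ne^{-S_j}$ be the ordered values of $nG(|\eps_i|)$. By \eqref{S},
$$
\Gamma_{j^*+1}-\Gamma_{j^*}=\Gamma_{j^*}(e^{E^*/j^*}-1)=(1+o_\P(1))\log J.
$$
If an intruder $x$ lies in the $j^*$-th regular gap, then by \eqref{close} $nG(x)$ is within $O(JLn^{-c})$ of $[\Gamma_{j^*},\Gamma_{j^*+1}]$. So, outside an event of vanishing probability, there is an integer $m\geq0$ such that
\begin{equation}\label{void}
|m-nG(x)|\leq2\log J\qquad\mbox{and}\qquad(m,\,m+\kappa\log J)\mbox{ contains no }nG(|\eps_i|).
\end{equation}

Let $\widetilde\eps_i$ be the projection of $\eps_i$ on $[-w,w]$. On the event \eqref{close}, invariance shows that $\eps$ and $\widetilde\eps$ give the same fit. So w.h.p. the intruders are those computed from $\widetilde\eps$, and we condition on $\widetilde\eps$. Let $M_\pm=\#\{i:\pm\eps_i>w\}$ and $\mu_\pm=\E M_\pm$. W.h.p. $\widetilde\eps$ yields at most $J^\lambda$ intruders and, by Chebyshev's inequality, $M_\pm\geq\mu_\pm-(\log J)^{1/4}\sqrt{\mu_\pm}$. Fix such a value of $\widetilde\eps$.

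Since $nG(x)\leq eJ$ for an intruder $x$, each interval in \eqref{void} is the image under $nG$ of an interval $I\subset(w,\infty)$. Put $l_\pm=n\P(\pm\eps_1\in I)\leq\mu_\pm$, so that $l_++l_-=\kappa\log J$. The conditional probability that $I$ contains no $|\eps_i|$ is
$$
\prod_\pm\Big(1-\frac{l_\pm}{\mu_\pm}\Big)^{M_\pm}\leq\exp\Big(-\sum_\pm\big(l_\pm-(\log J)^{1/4}\sqrt{l_\pm}\big)\Big)=J^{-\kappa+o(1)}.
$$
There are $O(J^\lambda\log J)$ pairs $(x,m)$ and $\lambda<\kappa$. So w.h.p. \eqref{void} holds for none of them.

With \eqref{med} we conclude that $\widehat D_J(r)=E^*+o_\P(1)$. The same computation, with $\delta=0$ and no intruder, gives $\widehat D_J(\eps)=E^*+o_\P(1)$. The variable $E^*$ has distribution function $(1-e^{-x})^J$ and a density bounded by $1$. This proves (i).

\medskip\noindent{\it Step 5: proof of (ii).} Let
$$
A_n=\min\big(\log J,\sqrt{p_n/p_n^*}\,\big),\qquad k=\lceil k_n\rceil,\qquad q=\lfloor A_np_n^*/k_n\rfloor.
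$$
Then $\log q\geq c\log b_n\geq ck$ and $\rho(q)/b_n\to\infty$. Take the block diagonal design made of $k$ copies of the design of Theorem \ref{lower}, with $q$ in place of $p$, and of a last block in which all the remaining observations share one location parameter. This is possible because $kq=o(n)$. The design has an intercept, and for large $n$ it has at most $kq+1\leq3A_np_n^*\leq p_n$ columns. In particular \eqref{med} applies.

The blocks are fitted separately, and $k/\log^2q\to0$. So w.h.p. the conclusion of Theorem \ref{lower} holds in each of the first $k$ blocks. In the last block the $|r_i|$ are at most $2\max_i|\eps_i|=O_\P(b_n)$. Thus $k$ of the $|r_i|$ are at least $c\rho(q)$ and all the others are $o_\P(\rho(q))$, so that $\tau_{n-k}\to\infty$ in probability. Since $\gamma\log J\leq k\leq J$, we obtain
$$
\widehat D_J(r)\geq(1+o_\P(1))\,\frac k\gamma\,\log\tau_{n-k}\geq(1+o_\P(1))\log J\,\log\tau_{n-k},
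$$
which proves (ii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop2}]
In the previous proof choose $\lambda>\max(2a,1-\eta/2)$. It suffices to show that w.h.p. \eqref{close} holds and there is no intruder, for \eqref{reg} then describes all the terms of the detector.

For quantile regression, \eqref{close} follows from \eqref{mean} as before. With $h=\max_ih_i$ and $\Sigma=\sum_iH(\delta_i)$,
$$
\|\delta\|_\infty^2\leq h\|\delta\|_2^2\leq h\,\Sigma\max(1,\|\delta\|_\infty).
$$
Since $u$ is of order $G^{-1}(J/n)$, we get $\|\delta\|_\infty\leq\max(1,h\Sigma)=o_\P(u)$. By \eqref{intr} there is w.h.p. no intruder.

For least squares, at most $n^{1-\eta/2}=o(1/G(w))$ indices have $h_i>n^{-\eta/2}$. The variables $\eps_i$ and $r_i$ are centered Gaussian with variance at most $1$, so w.h.p. none of these indices has $|\eps_i|>w$ or $|r_i|>w$. For the other indices $\delta_i\sim{\cal N}(0,h_i)$, so w.h.p. they all satisfy $|\delta_i|\leq n^{-\eta/5}$. Both properties follow.
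\end{proof}

\end{document}
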